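# Learning Causal Trees with Experiments Needs the Degree in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal tree with $N$ Boolean inputs, latent internal variables, and degree $k\le\log N$ can be PAC-learned from random examples and exact experiments in time $N^{k+O(1)}$. Such a tree has at most $N2^k$ parameters, and we ask whether time polynomial in this number suffices. We show that it does not, assuming the hardness of learning with errors (LWE). If LWE is exponentially hard, every learner needs time $N^{\Omega(k/(\log\log N\,\log\log\log N))}$, so the known exponent is nearly optimal. The bound holds for deterministic trees, faithful input distributions, and arbitrary hypotheses.

## Introduction

A causal tree describes how a set of inputs influences a target through a hierarchy of latent variables. Tadepalli and Russell (2021) showed how to learn its structure and its conditional probability tables (CPTs) from random examples and experiments on the inputs, under a faithfulness condition. They define efficiency in terms of the *size* of the model, the total number of CPT entries. A tree with $N$ inputs and degree $k$ has size at most $N2^k$, whereas their algorithm examines about $N^k$ candidate parent sets. The earlier algorithm of Bshouty, Hancock, and Hellerstein (1995) for deterministic trees also has $k$ in the exponent. In this paper we ask whether well-chosen experiments can replace this search.

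There are reasons to expect that they can. A function of $k$ unknown inputs, called a *$k$-junta*, is learnable with experiments in time polynomial in $N$ and $2^k$ (Blum, Hellerstein, and Littlestone 1995). A deterministic tree of known structure is learnable in time polynomial in its size (Tadepalli and Russell 1998). Trees of AND, OR, and NOT gates are learnable in polynomial time at any degree (Angluin, Hellerstein, and Karpinski 1993). Tadepalli and Russell observe that a tree can hide a password from experiments, but their random examples reveal any password that matters.

We show that the search is nevertheless unavoidable. Under exponential LWE, learning requires time
$$N^{\Omega\left(k/(\log\log N\,\log\log\log N)\right)}.$$
A subexponential assumption already excludes every learner that is polynomial in the size. For constant $k$, an exponent $o(\sqrt k)$ would yield a major improvement in learning juntas from examples alone. The hard trees are conjunctions of juntas on disjoint sets of inputs. To our knowledge, no representation-independent lower bound was known for learning causal trees with explicit CPTs from examples and experiments.

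The closest lower bound is due to Vardi (2026). Under exponential LWE, it excludes time $N^{o(k/(\log k\,\log\log N))}$ for learning $k$-juntas from examples alone. It cannot extend as it stands to experiments, which make juntas easy. Our bound allows experiments. As a by-product, our encoding also replaces $\log k$ by $\log\log\log N$ in the bound for juntas.

The proof builds on two classical devices. Copying variables turns any formula into a tree (Kearns et al. 1987), but this reduction fails when an experiment can give the copies different values. Signing the examples prevents a learner from inventing useful new ones (Angluin and Kharitonov 1995), but checking a signature reads variables several times. We combine the two by wiring the copies at random, so that the tree outputs 0 unless certain hidden bundles of copies agree. All copies agree in every example, so the examples say nothing about the bundles.

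Giving each variable of a hard junta its own bundle squares the degree. To avoid this loss, we construct hard juntas whose relevant bits already form an error-correcting code. A single hidden copy of each bit then suffices.

## Problem Setup

A *causal tree* is a rooted tree of Boolean variables, with edges directed from the leaves (the inputs) to the root (the target $R$). Each non-leaf node has a CPT indexed by the values of its parents. The *degree* is the largest number of parents. The experiment $\mathrm{EXP}(\mathbf x)$ returns $f(\mathbf x)=P(R{=}1\mid do(\mathbf x))$ exactly. Random examples are drawn from an unknown distribution $P$ on the inputs. A tree is *deterministic* if all CPT entries are 0 or 1. Logarithms are to base 2.

For a set $A$ of inputs, let $f_{A,\mathbf x}$ be the function on $\{0,1\}^A$ obtained by fixing the other inputs as in $\mathbf x$. Call $A$ *separable* if there is one function $t$ such that $f_{A,\mathbf x}\in\mathrm{span}(1,t)$ for all $\mathbf x$. The Chain Rule of Causal Effects of Tadepalli and Russell (2021) implies that the leaves of a subtree form a separable set. Their algorithm tests this property on random examples.

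**Definition 1** *The pair $(f,P)$ is $\alpha$-faithful if, for every non-separable $A$ and every function $t$ on $\{0,1\}^A$,*
$$\Pr_{\mathbf x\sim P}\big[f_{A,\mathbf x}\notin\mathrm{span}(1,t)\big]\ge\alpha .$$

This formalizes their faithfulness condition, with a relation counted as entailed by the target when it is true of $f$. A reading that counts only relations entailed by the graph would exclude even a conjunction of three inputs. We do not treat that reading.

Since we prove lower bounds, we ask little of the learner.

**Definition 2** *An $(N,k)$-learner with time $T$ has access to random examples and* EXP, *and outputs a Boolean circuit $h$ within $T$ steps. Whenever the target is a deterministic tree with at most $N$ inputs and degree at most $k$, and $(f,P)$ is $\frac1{12}$-faithful, it achieves $\Pr_{\mathbf x\sim P}[h(\mathbf x)\ne f(\mathbf x)]\le\frac14$ with probability at least $\frac34$.*

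Some complexity assumption is needed. If P = NP, a smallest deterministic tree consistent with a sample can be found in polynomial time. We use LWE (Regev 2009).

**Definition 3** *LWE is $H(n)$-hard if there are a modulus $4\le q\le n^{O(1)}$ and an efficiently samplable distribution $\chi$ on integers of absolute value below $q/8$ with the following property. For all large $n$, no circuit of size $H(n)$ distinguishes samples*
$$(\mathbf a,\ \langle\mathbf a,\mathbf s\rangle+e\bmod q)$$
*from uniform samples with advantage $1/20$. Here $\mathbf s\in\mathbb Z_q^n$ is uniform and shared by all samples, while each sample has a fresh uniform $\mathbf a\in\mathbb Z_q^n$ and a fresh $e\sim\chi$.*

For standard parameters, such as $q\approx n^3$ and a truncated Gaussian of width $n^2$, the best known attacks take time $2^{\Theta(n)}$.

We also use a stateless signature scheme for $m$-bit messages, with deterministic verification that accepts every honest signature. A *forger* receives the verification key and signatures on messages of its choice. It succeeds if it produces a valid signature on another message. Secure schemes follow from one-way functions, with polynomial loss in security (Rompel 1990; Goldreich 2004). LWE provides a one-way function, namely the map from a secret and sampling coins to a list of samples. Consequently, if LWE is $2^{n^{\Omega(1)}}$-hard, there is a scheme against which forgers of size $m^{\log m}$ succeed with probability at most $1/100$ for large $m$.

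## Locking a Junta into a Causal Tree

This section builds a causal tree around any junta with the following property.

**Definition 4** *Let $g:\{0,1\}^m\to\{0,1\}$ depend only on the coordinates in $S$, and let $Q$ be a distribution with $\Pr_Q[g=1]=\frac12$. For $3\le w\le|S|$, the pair $(g,Q)$ is $w$-isolated if there is a set $\mathcal C\subseteq\{0,1\}^S$ of minimum Hamming distance at least $w$ such that $\mathbf y_S\in\mathcal C$ whenever $g(\mathbf y)=1$ or $\mathbf y$ is in the support of $Q$.*

The construction has three steps. The second is needed only for faithfulness.

### Signing

Fix a key pair. A *transcript* $\mathbf z\in\{0,1\}^{m_1}$ lists a message $\mathbf y$, a signature, and a value for each gate of the verification circuit. Here $m_1=m^{O(1)}$. For each gate we impose a condition, on at most three bits of $\mathbf z$, that its value is correct. The condition at the output gate also requires acceptance.

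### Dressing

A *style* is a pair $\theta=(\tau,\rho)\in\{0,1,2\}\times\{0,1\}$. For a bit $v$, let $[v]_\theta$ be the six-bit string with a single 1 at the *marked position* $3v+\tau$, complemented if $\rho=1$. These twelve *sextuples* are distinct. Encoding every bit of a transcript in the same style gives $[\mathbf z]_\theta\in\{0,1\}^{m'}$, where $m'=6m_1$.

Any condition on some bits of $\mathbf z$ has a *dressed* version. It requires the corresponding sextuples to have a common style and to encode bits that satisfy the condition.

The *public checks* are the dressed gate conditions, together with the dressed always-true condition on each two consecutive bits. There are at most $m'$ checks, each on at most 18 coordinates. Call $\mathbf u\in\{0,1\}^{m'}$ *valid* if it passes them all. Equivalently, $\mathbf u=[\mathbf z]_\theta$ for a correct accepting transcript $\mathbf z$, whose message we denote by $\mathbf y(\mathbf u)$.

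Let $g'$ be the dressed version of the condition $g=1$. It reads a set $S'$ of $6|S|$ coordinates. Every pattern it accepts lies in
$$\mathcal C'=\{[\mathbf c]_\theta:\mathbf c\in\mathcal C,\ \theta\text{ a style}\}.$$
This set has minimum distance at least $w$. Distinct words of the same style differ in at least $w$ sextuples, and words of different styles differ in all $|S|$ sextuples.

### Copying and Wiring

Fix $L\ge m'$ and put $M=Lw+1$. The tree has $M$ inputs for each coordinate $i$ of $\mathbf u$, called the *copies* of $i$. Let $\mathrm{rep}(\mathbf u)$ be the input in which all copies of $i$ equal $u_i$.

The *wiring* is an ordered partition of the copies of each $i$, chosen uniformly and independently, with the following part sizes.

- If $i\in S'$, there are $L$ *bundles* of size $w$ and one *loose* copy.
- If $i\notin S'$, there are $L-1$ bundles of size $w$ and one bundle of size $w+1$.

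The inputs feed three kinds of deterministic *bottom nodes*.

1. The node for the $j$th public check reads the $j$th bundle of each coordinate of that check. It is 1 when each of these bundles is constant and their values pass the check.
2. Each remaining bundle has its own node, which is 1 when the bundle is constant.
3. The *secret node* applies $g'$ to the loose copies.

A binary tree of AND nodes combines the bottom nodes. Each input has exactly one child, so the result is a causal tree. It has $m'M$ inputs and degree at most
$$\max\{6|S|,\,18(w+1)\}\le24|S|.$$

To sample from $P$, draw $\mathbf y\sim Q$, sign it, form the transcript $\mathbf z$, choose a uniform style $\theta$, and output $\mathrm{rep}([\mathbf z]_\theta)$. The tree outputs $g(\mathbf y)$ on this example. Note that $P$ does not depend on the wiring.

**Theorem 1** *For every key pair and every wiring, $(f,P)$ is $\frac1{12}$-faithful.*

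**Proof:** Write $\neg\mathbf x$ for the complement of $\mathbf x$. Complementation only changes $\rho$, so $f$ and $P$ are invariant under it. Also, two distinct inputs with $f=1$ differ on a whole bundle or on at least $w$ loose copies. Their distance is therefore at least 3.

Say that $A$ *cuts* a set if it contains some but not all of its elements. If $A$ cuts the parent set of no bottom node, then $f$ is the product of a function of $A$ and a function of the other inputs, so $A$ is separable. Singletons are also separable. Hence a non-separable $A$ has $|A|\ge2$ and cuts the parent set of some bottom node.

Fix $\rho$ and a transcript with $g(\mathbf y)=1$. We claim that flipping the inputs in $A$ turns this node off with probability at least $1/3$ over $\tau$. This is immediate if $A$ cuts one of its bundles. Otherwise the flip changes a nonempty proper subset of the coordinates that the node reads, and there are two cases.

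- *The subset cuts a sextuple.* That sextuple retains weight 1 or 5 only if two positions are flipped, including the marked one, or four are flipped, excluding the marked one. Either way, the marked position must lie in a pair determined by $A$. This has probability at most $2/3$.
- *The subset cuts no sextuple.* Then some sextuples are complemented and others are not, so their styles disagree.

This proves the claim. Let $G$ be the set of $\mathbf x$ with $f(\mathbf x)=1$ for which flipping $A$ makes $f$ zero. Then $P(G)\ge1/6$, and $G$ is closed under complementation.

For $\mathbf x\in G$, put $t_1=f_{A,\mathbf x}$ and $t_2=f_{A,\neg\mathbf x}$. The pair $(t_1,t_2)$ equals $(1,0)$ at $\mathbf x_A$ and $(0,1)$ at $\neg\mathbf x_A$. Each function has a support of minimum distance at least 3, which occupies at most a fraction $1/(|A|+1)\le1/3$ of $\{0,1\}^A$. So the pair also takes the value $(0,0)$, and $1,t_1,t_2$ are linearly independent.

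For any $t$, at least one of $t_1,t_2$ is therefore outside $\mathrm{span}(1,t)$. As $\mathbf x$ and $\neg\mathbf x$ are equally likely, the probability in Definition 1 is at least $P(G)/2\ge1/12$. □

## Simulating the Experiments

We now show that experiments on this tree can be answered without knowing $g$, $S$, or the wiring. The first step bounds the chance of guessing a bundle.

**Lemma 1** *Fix an assignment to the copies of $i$ in which $d$ copies differ from the rest, where $2\le d\le M/2$. Over the random wiring, all bundles of $i$ are constant with probability at most $L^{1-w}$.*

**Proof:** The $d$ copies must form a union of parts. Such a union contains at least one bundle and not all of them, so $d\in\{jw,jw+1\}$ for some $1\le j\le L-1$. The value of $d$ determines $j$ and whether a loose copy is included. Thus at most $\binom Lj$ unions have size $d$, and each is a uniformly random $d$-subset. Since
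$$\binom Md\ge\binom{Lw}{jw}\ge\binom Lj^{w},$$
the probability is at most $\binom Lj^{1-w}\le L^{1-w}$. □

Algorithm 1 uses a tree learner to predict a junta from labeled examples alone. It answers 0 to every experiment that does not encode one of those examples.

**Algorithm 1** Predicting a Junta with a Tree Learner

```
1: Procedure Predict(labeled examples y[1..T], test point y*)
2: Generate a key pair
3: Sign, dress, and copy y[1..T] to obtain examples from P
4: Run the learner on them for at most T steps; on each query EXP(x):
5:     if x = rep(u), u is valid, and y(u) = y[j] for some j
6:     then answer with the label of y[j]
7:     else answer 0
8: Sign, dress, and copy y* to obtain x*
9: return h(x*), where h is the learner's output (0 if there is none)
```

**Theorem 2** *Let $(g,Q)$ be $w$-isolated, and let $L\ge m'$, $N\ge m'(Lw+1)$, and $k\ge24|S|$. Given an $(N,k)$-learner with time $T$,* Predict *runs in time $(TN)^{O(1)}$. On independent samples from $Q$, it returns $g(\mathbf y^*)$ with probability at least*
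$$\tfrac9{16}-TL^{1-w}-\varphi,$$
*where $\varphi$ is the largest success probability of a forger of size $(TN)^{O(1)}$.*

**Proof:** Choose a wiring independently of the run of Predict, and let $f$ be the resulting tree. Consider a second run that uses the same keys, examples, and coins, but answers experiments with $f$. By Theorem 1 and Definition 2, it predicts correctly with probability at least $(3/4)^2$. The two runs coincide unless Predict gives some answer that differs from $f$. We bound the probability of this event.

For a query $\mathbf x$ made in the run of Predict, let $u_i$ be the majority value among the copies of $i$, with ties broken by 0. Let $d_i$ be the number of copies that disagree with $u_i$. Call the query *forged* if $\mathbf u$ is valid and $\mathbf y(\mathbf u)$ is not one of the $T$ labeled examples.

A forger can execute lines 3–7 using its signing oracle and extract a signature from the first forged query. By averaging, the labeled examples can be hard-wired into it. Hence a forged query occurs with probability at most $\varphi$.

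Now fix the run of Predict and a query that is not forged. The wiring is still uniformly random. There are three cases.

1. **All $d_i$ are zero.** Then $\mathbf x=\mathrm{rep}(\mathbf u)$. If $\mathbf u$ is invalid, $f(\mathbf x)=0$. If it is valid, $\mathbf y(\mathbf u)$ is a labeled example and $f(\mathbf x)$ is its label. Predict answers correctly.

2. **Some $d_i\ge2$.** Predict answers 0. By Lemma 1, $f(\mathbf x)=1$ with probability at most $L^{1-w}$.

3. **All $d_i\le1$, and $F=\{i:d_i=1\}$ is nonempty.** Predict answers 0. Suppose that $f(\mathbf x)=1$. A single disagreeing copy would make its bundle nonconstant. So $F\subseteq S'$ and every disagreeing copy is loose, an event of probability at most $M^{-|F|}$. All bundles then carry the values of $\mathbf u$, so $\mathbf u$ is valid. Since the query is not forged, $\mathbf y(\mathbf u)$ is in the support of $Q$, and $\mathbf u_{S'}\in\mathcal C'$. The secret node accepts $\mathbf u_{S'}$ with the coordinates in $F$ flipped, so that word is also in $\mathcal C'$. This forces $|F|\ge w$. The probability of a wrong answer is thus at most $M^{-w}\le L^{1-w}$.

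A union bound over at most $T$ queries completes the proof. □

## Isolated Juntas from LWE

We next express LWE decryption as an isolated junta. Each example will list tables of partial inner products, and the secret will select one entry from each table. Trading a dense secret for a sparse one in a larger space is a known device (Gupte, Vafa, and Vaikuntanathan 2022), and Vardi (2026) derived the hardness of juntas from LWE.

We need two further properties. The selected entries must form a codeword, although the tables are built without knowing the secret. The entries must also be short. For the first we use codes that respect multiplication, as in Chudnovsky and Chudnovsky (1988) and Chen and Cramer (2006). Dutta et al. (2020) encode inner products in a related way for distributed computing. For the second we work modulo many small primes.

We rely on the following fact (Ihara 1981; Tsfasman, Vlăduţ, and Zink 1982). For distinct primes $p$ and $\nu$, the modular curve $X_0(\nu)$ over $\mathbb F_{p^2}$ is a smooth, absolutely irreducible projective curve of genus at most $(\nu+1)/12$, with at least $(p-1)(\nu+1)/12$ rational points. The next lemma is a standard consequence. We prove it because its constants must not depend on $p$.

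**Lemma 2** *Let $p\ge13$ be prime, $\mathbb F=\mathbb F_{p^2}$, and $w\ge1$. There are a linear map $E_p:\mathbb F^w\to\mathbb F^{11w}$ and a linear code $C_p\subseteq\mathbb F^{11w}$ of minimum distance at least $w$ such that:*

1. *the first $w$ entries of $E_p(\mathbf v)$ are $\mathbf v$;*
2. *the entrywise product of any $E_p(\mathbf v)$ and $E_p(\mathbf v')$ lies in $C_p$.*

**Proof:** By Bertrand's postulate, there are at least two primes between $12w$ and $48w$. Choose one, $\nu$, different from $p$. Then $X_0(\nu)$ has genus at most $4w$ and at least $12w$ rational points. Fix a rational point $O$ and $11w$ others. Let $V_j$ be the space of functions whose only pole is at $O$ and has order at most $j$.

Let $C_p$ consist of the evaluations of $V_{10w}$ at the $11w$ points. A nonzero function in $V_{10w}$ has at most $10w$ zeros. So evaluation is injective, and $C_p$ has distance at least $w$.

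By Riemann–Roch, $\dim V_{5w}\ge5w+1-4w>w$. After reordering the points, evaluation at the first $w$ of them therefore maps $V_{5w}$ onto $\mathbb F^w$. Define $E_p$ by a linear right inverse of this map, followed by evaluation at all the points. The second property holds because products of functions in $V_{5w}$ lie in $V_{10w}$. □

**Lemma 3** *Let $n=w\ell$ with $w\ge3$, and let $q,\chi$ be as in Definition 3. There is a map $Y:\mathbb Z_q^n\times\mathbb Z_q\to\{0,1\}^m$, computed by a circuit of size $m^{O(1)}$, with*
$$\log m=O(\ell\log\log n+\log n)$$
*and the following property. For $\mathbf s\in\mathbb Z_q^n$, let $Q_{\mathbf s}$ be the distribution of*
$$\mathbf y=Y\big(\mathbf a,\ \langle\mathbf a,\mathbf s\rangle+e+\beta\lfloor q/2\rfloor\big),$$
*where $\mathbf a$ and the bit $\beta$ are uniform and $e\sim\chi$. There is a junta $g_{\mathbf s}$ on $O(w\log n)$ coordinates such that $g_{\mathbf s}(\mathbf y)=\beta$ always and $(g_{\mathbf s},Q_{\mathbf s})$ is $w$-isolated.*

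**Proof:** View $\mathbf a$ and $\mathbf s$ as integer vectors with entries in $[0,q)$. Their integer inner product $I$ is less than $nq^2$. By Chebyshev's estimates, there is $B=O(\log n)$ such that the primes $13\le p\le B$ have product greater than $nq^2$ and satisfy $\sum_p\log p=O(\log n)$.

For each such $p$, arrange $\mathbf a\bmod p$ as a $w\times\ell$ matrix and apply $E_p$ to every column. Denote the resulting rows by $\hat{\mathbf a}_{p,1},\dots,\hat{\mathbf a}_{p,11w}\in\mathbb F_{p^2}^{\ell}$. Define $\hat{\mathbf s}_{p,j}$ from $\mathbf s$ in the same way.

The string $Y(\mathbf a,b)$ lists, in binary, $w$ copies of $b$ and all the field elements
$$\langle\hat{\mathbf a}_{p,j},\sigma\rangle\qquad(13\le p\le B,\quad 1\le j\le11w,\quad\sigma\in\mathbb F_{p^2}^{\ell}).$$
Its length is $O(w\log n)\,B^{2\ell}$, and the map $Y$ does not depend on $\mathbf s$. The maps $E_p$ are hard-wired into its circuit.

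Let $S$ consist of the bits of the copies of $b$ and of the entries with $\sigma=\hat{\mathbf s}_{p,j}$. Then
$$|S|=w\lceil\log q\rceil+11w\sum_p\lceil2\log p\rceil=O(w\log n).$$
For each $p$, the selected entries form the word
$$\mathbf c_p=\big(\langle\hat{\mathbf a}_{p,j},\hat{\mathbf s}_{p,j}\rangle\big)_{j\le11w}.$$
This word is a sum of $\ell$ entrywise products of encoded columns, so $\mathbf c_p\in C_p$. Its first $w$ entries sum to $I\bmod p$.

Let $\mathcal C$ be the set of patterns on $S$ that represent one word of each $C_p$ and $w$ equal elements of $\mathbb Z_q$. Two distinct patterns differ in at least $w$ symbols, and hence in at least $w$ bits. Every example restricts to a pattern in $\mathcal C$.

The junta $g_{\mathbf s}$ outputs 0 outside $\mathcal C$. On $\mathcal C$, it sums the first $w$ entries of each word, and outputs 0 if some sum is outside the prime field. Otherwise it uses the Chinese remainder theorem to recover the integer $I'\in[0,\prod_p p)$ with these residues. It outputs 1 exactly when $b-I'$ is at distance at least $q/4$ from every multiple of $q$.

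On an example, $I'=I$ and $b-I\equiv e+\beta\lfloor q/2\rfloor\pmod q$. Since $|e|<q/8$ and $q\ge4$, the output is $\beta$. In particular, it is 1 with probability $1/2$. □

## Time Complexity Analysis

We now combine the two constructions. Write $\Lambda=\log\log N\cdot\log\log\log N$.

**Theorem 3**

*(a) Suppose that LWE is $2^{\gamma n}$-hard for some $\gamma>0$. There are constants $c,C>0$ such that, for all large $N$ and all $k$ with $C\Lambda\le k\le\log N$, every $(N,k)$-learner has time greater than $N^{ck/\Lambda}$.*

*(b) Suppose that LWE is $2^{n^{1/2+\gamma}}$-hard for some $\gamma>0$. Then causal trees cannot be learned from examples and experiments in time polynomial in their size, even when they are deterministic and $\frac1{12}$-faithful.*

**Proof:** For small constants $c_1,c_2>0$, set
$$w=\Big\lfloor\frac{c_1k}{\log\log N}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{c_2\log N}{\log\log\log N}\Big\rfloor,\qquad n=w\ell,\qquad L=\lceil\sqrt N\rceil .$$
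Then $w\to\infty$, $n\le\log^2N$, and $n=\Theta(k\log N/\Lambda)$.

Apply Lemma 3. It gives $|S|=O(c_1k)$, so we can fix $c_1$ to ensure $24|S|\le k$. Next fix $c_3>0$ so that messages of length $\lceil N^{c_3}\rceil$ have $m'\le N^{1/4}$. The lemma gives $\log m=O(c_2\log N+\log\log N)$. We can therefore fix $c_2$ so that $m\le N^{c_3}$, and then pad the examples with zeros to length $m=\lceil N^{c_3}\rceil$. For large $N$ we have $L\ge m'$ and $m'(Lw+1)\le N$, so Theorem 2 applies.

Suppose that an $(N,k)$-learner has time $T\le N^{ck/\Lambda}$. We build a distinguisher for LWE. Given $T+1$ samples $(\mathbf a_j,b_j)$, it chooses independent uniform bits $\beta_j$ and forms
$$\mathbf y_j=Y(\mathbf a_j,\ b_j+\beta_j\lfloor q/2\rfloor).$$
It calls Predict on the first $T$ strings with labels $\beta_j$, using the last string as the test point. It accepts if the prediction equals $\beta_{T+1}$.

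If the samples are uniform, $\beta_{T+1}$ is independent of everything given to Predict. The acceptance probability is then exactly $1/2$.

If they are LWE samples with secret $\mathbf s$, the strings are independent draws from $Q_{\mathbf s}$, labeled by $g_{\mathbf s}$. Since $k/\Lambda=o(w)$,
$$TL^{1-w}\le N^{ck/\Lambda-(w-1)/2}=o(1).$$
The forger in Theorem 2 has size $N^{o(\log N)}<m^{\log m}$, so $\varphi\le1/100$. The advantage of the distinguisher is thus at least
$$\tfrac9{16}-\tfrac1{100}-o(1)-\tfrac12>\tfrac1{20}.$$
Its coins can be fixed by averaging, and its size is $(TN)^{O(1)}$.

For (a), the logarithm of this size is
$$O\big((ck/\Lambda+1)\log N\big)=O\big((c+1/C)\,n\big).$$
This is less than $\gamma n$ when $c$ is small and $C$ is large, which contradicts the assumption.

For (b), take $k=\lfloor\log N\rfloor$. The trees have size at most $N^2$, so a learner polynomial in the size has $T=N^{O(1)}$. Since $n=\Theta(\log^2N/\Lambda)$, the distinguisher has size
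$$N^{O(1)}=2^{O(\sqrt{n\log n\log\log n})}<2^{n^{1/2+\gamma}},$$
again a contradiction. □

The same parameters give the improved bound for juntas.

**Corollary 1** *Under the assumption and in the range of Theorem 3(a), distribution-free PAC learning of $k$-juntas on $N$ variables from examples alone requires time $N^{\Omega(k/\Lambda)}$.*

**Proof:** In the distinguisher above, replace Predict by the junta learner, run directly on the labeled strings $\mathbf y_j$. These have length at most $N$, and $|S|\le k$. With error and failure probability both $1/4$, the advantage is at least $1/16$. The size calculation is unchanged. □

Theorem 3 needs the degree to grow, although very slowly. For constant degree we reduce from arbitrary juntas. The best known algorithms for learning $j$-juntas on $m$ variables from examples take time $m^{\Theta(j)}$, even under the uniform distribution (Valiant 2015).

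**Theorem 4** *Assume that there are one-way functions secure against polynomial-size circuits. Fix an integer $j$ and a constant $1\le c<(j-1)/2$. If there is an $(N,24j^2)$-learner with time $O(N^c)$, then $(j-1)$-juntas on $m$ variables are PAC-learnable from examples alone, under every distribution, in time $m^{O(c)}\,\mathrm{poly}(1/\epsilon,1/\delta)$. The constant in the exponent does not depend on $j$.*

**Proof:** Append a uniform bit to each example and add it to the label modulo 2. This gives a balanced $j$-junta, and predicting it is equivalent to predicting the original. Now repeat every coordinate $j$ times. Let the junta output 0 unless, for each of its $j$ coordinates, the repetitions agree. The result is $j$-isolated with $|S|=j^2$.

Apply Theorem 2 with $L=m'$ and $N=m'(Lj+1)=O(L^2)$. Then
$$TL^{1-j}=O(L^{2c+1-j})=o(1),$$
and $\varphi=o(1)$ because the forger has polynomial size. So Predict runs in time $m^{O(c)}$ and is correct with probability at least $9/16-o(1)$, for every target and every distribution. Boosting (Schapire 1990) converts this weak learner into a PAC learner with polynomial overhead. □

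In particular, an exponent $o(\sqrt k)$ for trees of constant degree $k$ would give an exponent $o(j)$ for $j$-juntas. A running time of the form $F(k)\,N^{O(1)}$ would give a junta exponent independent of $j$.

## Conclusions and Future Work

Experiments remove the degree from the exponent when the target is a single junta. We showed that, under LWE, they cannot do so for a conjunction of disjoint juntas, and hence for causal trees. Under exponential LWE, enumerating parent sets is optimal up to a factor $O(\log\log N\,\log\log\log N)$ in the exponent. The difficulty lies in finding the structure, since the same trees are easy to learn once it is given.

Three questions remain open. The first is to remove the remaining factor in the exponent. The second is to close the gap between $\sqrt k$ and $k$ at constant degree. By Theorem 2, it would suffice to find $\Omega(k)$-isolated $k$-juntas that take time $m^{\Omega(k)}$ to predict. The third concerns the graph-only reading of faithfulness. Our construction depends on a large conjunction, and we do not know whether trees that satisfy that stronger condition can be learned in time polynomial in their size.
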